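# Finite-time distributed computation of the optimal covariance intersection ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance intersection encloses the intersection of concentric ellipsoids in the smallest ellipsoid whose information matrix is a convex combination of theirs. When the ellipsoids are held by the nodes of a network, the existing continuous-time protocol reaches this optimum only asymptotically. We give a continuous-time protocol that reaches it exactly in finite time on every strongly connected digraph. It applies to smooth, strongly convex, monotone size measures, including the log-volume and the trace of the covariance. The protocol is continuous and time invariant, and each node keeps one matrix, which describes a valid outer ellipsoid at all times. With a common initial value and parameters tuned from bounds on the inputs and the network size, the settling time under a given speed limit has a bound independent of the network. On undirected graphs, an auxiliary system recovers exactly optimal weights in finite time.

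## I. Introduction

Outer Löwner–John (L-J) methods replace an intersection of ellipsoids by one ellipsoid that contains it [1]. In estimation they appear as covariance intersection, which fuses estimates whose correlations are unknown [2]. The fused information matrix is a convex combination of the local ones, with weights chosen to make the resulting ellipsoid small. In a sensor network, this choice depends on data that no single node holds.

Aldana-López, Sebastián, Aragüés, Montijano and Sagüés [3] gave the first distributed protocol for this problem, combining sliding-mode consensus with a projected gradient flow. Their theorem requires an undirected graph and gains above thresholds that depend on the network and on bounds for the inputs. It provides a valid ellipsoid after a transient, and convergence to the optimum in the limit, with no rate. The same authors later proposed a discrete-time recursion that solves a semidefinite program at every step [4]. That recursion is stated to terminate for constant inputs, but the statement gives no bound on the number of steps, and the supporting result [4, Lemma 4] establishes a limit.

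General distributed optimization offers two other routes to exact solutions. Constraints consensus [5] terminates after finitely many rounds, but its nodes store and exchange bases, which here can consist of order $n^2$ matrices of size $n\times n$. Finite-time and prescribed-time flows such as [6], [7] are designed for sums of local costs, and [7] uses gains that diverge at the deadline. The present cost is not separable, and its optimal weights may be nonunique and discontinuous in the data.

We address these difficulties by letting the ellipsoids themselves evolve, without keeping the weights as states. For strongly convex size measures, this strengthens [3, Theorem 1] in four ways:

1. The exact optimum is reached in finite time, uniformly over all inputs with given spectral bounds.
2. Every local ellipsoid is valid from $t=0$.
3. Both properties hold for all positive gains on every strongly connected digraph, with a continuous vector field.
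4. With tuned parameters and a common initial value, the settling time under a speed limit is bounded independently of the network. For the log-volume, the bound is optimal up to an absolute constant when the spectral bounds differ by a factor of at least two.

The linear measure $-\operatorname{tr}Q$, also allowed in [3], is not covered. It is minimized by any input of largest trace, so it is a max-consensus problem.

Several ingredients are classical. The averaged motion of our protocol is a Brown–von Neumann–Nash dynamic, and our function $G$ is a power of its usual Lyapunov function [8], [9]. Normalizing a flow to obtain finite-time convergence follows [10]. The fractional power of a neighbor sum, and the associated function $W$, come from finite-time consensus [11]. We add two estimates: the averaged motion has uniformly bounded *length* in matrix space, and the network follows it accurately enough to inherit that bound.

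**Notation:** Symmetric matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, the Frobenius norm $\|\cdot\|$ and the semidefinite order $\preceq$. We write $[x]_+=\max\{x,0\}$.

## II. Problem statement

Consider $N$ agents on a strongly connected digraph $\mathcal G$, where agent $i$ receives the states of the agents in $\mathcal N_i$. Agent $i$ holds an $n\times n$ matrix $P_i\succ0$, which describes the ellipsoid $\mathcal E(P_i)=\{z:z^\top P_i^{-1}z\le1\}$. Write $A_i=P_i^{-1}$ and $\check{\mathcal E}=\bigcap_i\mathcal E(P_i)$. As in [3], the agents must solve

$$
f^*=\min\Big\{f\Big(\sum_i\lambda_iA_i\Big):\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\},\tag{1}
$$

where $f(Q)$ measures the size of $\mathcal E(Q^{-1})$.

**Assumption 1.** For some $0<\underline\sigma<\overline\sigma$, all $A_i$ belong to $\mathcal K=\{Q:\underline\sigma I\preceq Q\preceq\overline\sigma I\}$. The function $f$ is $C^2$ near $\mathcal K$. On $\mathcal K$ we have $\nabla f\preceq0$, and the Hessian $H$ satisfies $\langle R,HR\rangle\ge\mu\|R\|^2$ for some $\mu>0$.

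For both measures in Table I, any positive definite inputs satisfy Assumption 1 with suitable bounds. Strong convexity makes the optimal matrix $Q^*$ of (1) unique. Define the compact convex set

$$
\mathcal C=\{Q\in\mathcal K:\ Q\preceq A\text{ for some }A\in\operatorname{conv}\{A_1,\dots,A_N\}\}.
$$

If $Q\in\mathcal C$ and $z\in\check{\mathcal E}$, then $z^\top Qz\le\max_iz^\top A_iz\le1$, so $\mathcal E(Q^{-1})\supset\check{\mathcal E}$. Since $f$ is nonincreasing in the semidefinite order, $Q^*$ is also its unique minimizer on $\mathcal C$.

The *score* of agent $i$ at $Q$ is

$$
g_i(Q)=\langle\nabla f(Q),Q-A_i\rangle .
$$

It is positive when a small move from $Q$ towards $A_i$ decreases $f$. In particular, $g_i(Q^*)\le0$ for all $i$.

| $f(Q)$ | $g_i(Q)$ | Upper bound on $\ell$ |
|---|---|---|
| $\ln\det Q^{-1}$ | $\operatorname{tr}(Q^{-1}A_i)-n$ | $(1+\ln2)\,\overline\sigma\sqrt n$ |
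| $\operatorname{tr}Q^{-1}$ | $\operatorname{tr}(Q^{-2}A_i)-\operatorname{tr}Q^{-1}$ | $(1+2\ln(\overline\sigma/\underline\sigma))\,\overline\sigma\sqrt n$ |

*Table I. Size measures, their scores, and the length $\ell$ of Definition 1 for the moduli given in Section V.*

## III. Distributed outer ellipsoid computation

Each agent keeps a matrix $Q_i(t)$. It is attracted by the matrices of its neighbors, and by its own input whenever its score is positive:

$$
\begin{aligned}
\dot Q_i&=\kappa\,\phi(F_i),\qquad F_i=\sum_{j\in\mathcal N_i}(Q_j-Q_i)+b_i(Q_i),\\
b_i(Q)&=\eta\,[g_i(Q)]_+^{p-1}(A_i-Q).
\end{aligned}\tag{2}
$$

Here $\phi(X)=\|X\|^{\alpha-1}X$ and $\phi(0)=0$. The parameters and initial values satisfy

$$
\kappa,\eta>0,\qquad p\ge4,\qquad0<\alpha\le\frac1{4p},\qquad\underline\sigma I\preceq Q_i(0)\preceq A_i.\tag{3}
$$

The vector field is continuous, so classical solutions exist. Our results hold for every maximal solution.

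If the weights are also required and $\mathcal G$ is undirected, the agents run the following system in parallel, with $x_i(0)\in\mathbb R$ arbitrary:

$$
\begin{aligned}
E_i&=x_i(A_i,1)-(Q_i,1)-Y_i,\qquad\xi_i=\langle E_i,(A_i,1)\rangle+\min\{x_i,0\},\\
\dot x_i&=-\phi(\xi_i),\qquad\dot Y_i=\sum_{j\in\mathcal N_i}\phi(E_i-E_j),\qquad Y_i(0)=0.
\end{aligned}\tag{4}
$$

Both $E_i$ and $Y_i$ are matrix–scalar pairs with the product inner product.

The settling time is governed by a length that involves only $f$ and $\mathcal K$.

**Definition 1.** Let $\bar g=\max_{Q,A\in\mathcal K}\langle\nabla f(Q),Q-A\rangle>0$. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\bar g]$, with $\omega(x)/\sqrt x$ bounded above and away from zero, such that

$$
x+\langle R,H(Q)R\rangle\ge\omega(x)\|R\|\tag{5}
$$

whenever $Q,Q+R\in\mathcal K$ and $x=-\langle\nabla f(Q),R\rangle>0$. Its *length* is $\ell=\int_0^{\bar g}dx/\omega(x)$.

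By the arithmetic–geometric mean inequality, $\omega(x)=2\sqrt{\mu x}$ is always a modulus, with $\ell=\sqrt{\bar g/\mu}$.

Fix a modulus. Let $\Lambda\ge1$ be a common upper bound for

$$
\operatorname{diam}\mathcal K,\quad\|\nabla f(Q)\|,\quad\|\nabla g_i(Q)\|,\quad\bar g,\quad1/\ell,\quad\omega(x)/\sqrt x,\quad\sqrt x/\omega(x)
$$

over all $Q,A_i\in\mathcal K$ and $x\in(0,\bar g]$.

Let $\pi$ be the positive left null vector of the Laplacian of $\mathcal G$, with $\sum_i\pi_i=1$, and fix any $\theta\ge2N/\min_i\pi_i$. For undirected graphs, $\theta=2N^2$ is admissible. In general $\pi_j\ge\pi_i/N$ for $j\in\mathcal N_i$, so $\theta=2N^{N+1}$ is admissible.

**Theorem 1.** *Let $\mathcal G$ be strongly connected, and let Assumption 1 and (3) hold. Every solution of (2) exists for all $t\ge0$ and has the following properties.*

*(i) $\mathcal E(Q_i(t)^{-1})\supset\check{\mathcal E}$ for all $i$ and $t\ge0$.*

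*(ii) There is $T<\infty$ such that $Q_i(t)=Q^*$ for all $i$ and $t\ge T$. The time $T$ depends only on $f$, $\mathcal K$, $\mathcal G$ and the parameters.*

*(iii) Given $\varepsilon\in(0,1/16]$, take $Q_i(0)=\underline\sigma I$ and*

$$
p=\frac{\ln\theta}{\varepsilon},\quad Z=\max\{p,\theta,\Lambda,1/\varepsilon\},\quad\eta=Z^{-16}\Lambda^{-p},\quad\alpha=\frac{\varepsilon}{7p\ln Z}.\tag{6}
$$

*Then $\|\dot Q_i(t)\|\le\kappa$ for all $i$ and $t$, and (ii) holds with $T=e^{9\varepsilon}\ell/\kappa$.*

*(iv) If $\mathcal G$ is undirected, then along every solution of (4), the vector $x(t)/N$ is constant and solves (1) after a finite time. This time may depend on the inputs and initial values.*

**Remark 1.** Parts (i), (ii) and (iv) require no knowledge of the network or of the spectral bounds. For the measures in Table I, one can always take $Q_i(0)=A_i$, $\kappa=\eta=1$, $p=4$ and $\alpha=1/16$.

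**Remark 2.** In (iii), any deadline can be prescribed through $\kappa$. For the log-volume, $\varepsilon=1/60$ gives

$$
T\le2\,\overline\sigma\sqrt n/\kappa,
$$

whatever the network and the ratio $\overline\sigma/\underline\sigma$. Those quantities enter only through (6), where they determine how small a disagreement the agents must resolve. Like [3, Theorem 1], this is a statement about ideal continuous-time communication. A sampled implementation needs, in the worst case, at least as many rounds as the diameter of $\mathcal G$.

### A. Application to sensor fusion

Suppose that $\mathcal G$ is undirected and agent $i$ holds an estimate $\hat z_i$ with covariance $P_i$. Once (2) and (4) have settled, the optimal covariance intersection rule gives the covariance $(Q^*)^{-1}$ and the estimate

$$
\hat z=(Q^*)^{-1}\frac1N\sum_ix_iA_i\hat z_i.
$$

As observed in [3], the remaining sum is an average of local quantities and can be computed by average consensus. By Theorem 1, the weights entering this average are exactly optimal.

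## IV. Convergence analysis

We first prove validity and uniform attraction to $Q^*$, and then construct a Lyapunov function that vanishes in finite time. By rescaling time we take $\kappa=1$ in (2), so that $\dot Q_i=V_i:=\phi(F_i)$. We use the fact that the right derivative of a maximum of finitely many $C^1$ functions is the largest derivative among those attaining it.

**Lemma 1.** *Every solution of (2) exists for all $t\ge0$ and satisfies $Q_i(t)\in\mathcal C$.*

*Proof.* The function $\psi=\operatorname{dist}(\cdot,\mathcal C)^2$ is convex and $C^1$, and it vanishes at every $A_j$ and $Q_j(0)$. If $i$ maximizes $\psi(Q_i)$, then

$$
\langle\nabla\psi(Q_i),X-Q_i\rangle\le\psi(X)-\psi(Q_i)\le0
$$

for $X=A_i$ and for every $X=Q_j$. The velocity $V_i$ is a nonnegative combination of these differences. Hence $\max_i\psi(Q_i)$ is nonincreasing and remains zero. Compactness of $\mathcal C$ gives existence for all time. ∎

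**Lemma 2.** *If all $Q_i\in\mathcal C$ and all $F_i=0$, then all $Q_i=Q^*$. Moreover, for every $r>0$ there is $T_r$, depending only on $r$, $f$, $\mathcal K$, $\mathcal G$ and the parameters, such that $\|Q_i(t)-Q^*\|\le r$ for all $i$ and $t\ge T_r$.*

*Proof.* Take any states in $\mathcal K$, and let $i$ maximize $f(Q_i)$. Strong convexity gives

$$
\langle\nabla f(Q_i),F_i\rangle\le-\frac\mu2\sum_{j\in\mathcal N_i}\|Q_j-Q_i\|^2-\eta[g_i(Q_i)]_+^p\le0.\tag{7}
$$

Suppose the left side vanishes at every maximizer. Then the neighbors of a maximizer share its state and are maximizers too. By strong connectivity, all states equal one matrix $Q$, and $g_i(Q)\le0$ for all $i$. Averaging with optimal weights gives $\langle\nabla f(Q),Q^*-Q\rangle\ge0$, so $f(Q)\le f^*$. This proves the first claim.

By (7), $e(t)=\max_if(Q_i(t))-f^*$ is nonincreasing. Since $\frac\mu2\|Q_i-Q^*\|^2\le e$, it suffices to show that $e\to0$ uniformly.

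Otherwise, there are $e_0>0$ and a sequence of inputs and solutions with $e\ge e_0$ on intervals of unbounded length. As $e$ is uniformly bounded, we can choose unit subintervals on which its decrease tends to zero. Shift them to $[0,1]$. By compactness of $\mathcal K$ and the Arzelà–Ascoli theorem, a subsequence of the inputs and solutions converges. The vector field and $f^*$ are continuous in the inputs, so the limit is a solution with $e$ constant and at least $e_0$.

At $t=1/2$, the function $f(Q_i(t))$ then has a local maximum for every maximizing index $i$. Thus the left side of (7) vanishes for all these indices. The first paragraph gives $e\le0$, a contradiction. ∎

Next we study the averaged field and a norm of the positive scores:

$$
B(Q)=\sum_i\pi_ib_i(Q),\qquad G(Q)=\Big(\sum_i\pi_i[g_i(Q)]_+^p\Big)^{1/p}.
$$

Put $k=\theta^{-1/p}$. The following lemma shows that $G$ decreases by at least $k\omega(G)$ per unit of length traveled along $B$, whatever the inputs.

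**Lemma 3.** *If $Q\in\mathcal K$ and $G(Q)>0$, then*

$$
\|B\|\ge\eta G^p/\Lambda,\qquad\|\nabla G\|\le\Lambda,\qquad\langle\nabla G,B/\|B\|\rangle\le-k\omega(G).
$$

*In particular, $k\omega(G)\le\Lambda$.*

*Proof.* Let $w_i=\pi_i[g_i]_+^{p-1}/G^{p-1}$ and $m=\sum_iw_i$. Hölder's inequality gives $m\le1$. Since $\sum_iw_ig_i=G$ and $\max_ig_i\le G/k$, we also have $m\ge k$.

Set $R=m^{-1}\sum_iw_i(A_i-Q)$. Then $Q+R\in\mathcal K$, and

$$
B=\eta G^{p-1}mR,\qquad x:=-\langle\nabla f,R\rangle=G/m\ge G.
$$

Thus $-\langle\nabla f,B\rangle=\eta G^p$, which gives the first bound. From $\nabla g_i=\nabla f-H(A_i-Q)$ we obtain

$$
\nabla G=\sum_iw_i\nabla g_i=m(\nabla f-HR).
$$

This gives the second bound. Finally, by (5),

$$
\langle\nabla G,R\rangle=-m\big(x+\langle R,HR\rangle\big)\le-k\omega(G)\|R\|.\qquad∎
$$

To transfer this estimate to the network we need two standard inequalities. For a family $X=(X_i)$, write $(\mathcal LX)_i=\sum_{j\in\mathcal N_i}(X_j-X_i)$ and $\operatorname{diam}X=\max_{i,j}\|X_i-X_j\|$. By the choice of $\pi$, $\sum_i\pi_i(\mathcal LX)_i=0$.

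**Lemma 4.** *Every family $X$ satisfies*

$$
\sum_i\pi_i\langle X_i,(\mathcal LX)_i\rangle\le-\frac{(\operatorname{diam}X)^2}{\theta},\qquad\operatorname{diam}X\le\theta\max_i\|(\mathcal LX)_i\|.
$$

*Proof.* Applying the null vector identity to the scalars $\|X_i\|^2$ shows that the first sum equals

$$
-\frac12\sum_i\pi_i\sum_{j\in\mathcal N_i}\|X_j-X_i\|^2.
$$

Cauchy–Schwarz along a path with fewer than $N$ edges gives the first inequality. The same sum equals $\sum_i\pi_i\langle X_i-X_1,(\mathcal LX)_i\rangle$, so its absolute value is at most $\operatorname{diam}X\cdot\max_i\|(\mathcal LX)_i\|$. This gives the second. ∎

From now on, $G$ and $B$ are evaluated at $\bar Q=\sum_i\pi_iQ_i$. Along a solution, define

$$
\begin{gathered}
\gamma=\max_i[g_i(Q_i)]_+,\qquad u=\eta\gamma^{p-1},\qquad M=\max_i\|F_i\|,\qquad v=\max_i\|V_i\|=M^\alpha,\\
d=\operatorname{diam}(Q_i),\qquad s=\operatorname{diam}(V_i),\qquad W=\frac1{1+\alpha}\sum_i\pi_i\|F_i\|^{1+\alpha}.
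\end{gathered}
$$

We have $\gamma,G\le\bar g\le\Lambda$ and $\|b_i(Q_i)\|\le\Lambda u$. Lemma 4 and differentiation of $b_i$ give

$$
d\le\theta(M+\Lambda u),\qquad\|b_i'(Q)\|_{\rm op}\le p\Lambda^2\eta[g_i(Q)]_+^{p-2}\quad(Q\in\mathcal K).\tag{8}
$$

Since $G$ is Lipschitz, $G^2$ is also differentiable where $G=0$, with derivative zero.

Fix $\varepsilon\in(0,1/16]$ and constants

$$
\nu=\Big(\frac{\min\{\eta,1\}}{\theta(2\Lambda)^p}\Big)^{\alpha},\qquad Z\ge\max\{p,\theta,\Lambda,1/\varepsilon,1/\nu\}.
$$

Then $Z\ge16$ and $k\ge Z^{-1/4}$. The next two lemmas apply at times when

$$
\eta\gamma^{p-7/2}\le Z^{-16}.\tag{9}
$$

The first says that $G$ decreases as in Lemma 3, up to an error controlled by the disagreement $s$ between velocities.

**Lemma 5.** *Suppose that (9) holds, and let $D=kG\omega(G)v$. Then*

$$
v\ge\nu G^{\alpha p},\qquad\frac{d}{dt}G^2\le-2(1-\varepsilon)D+8\Lambda Gs.\tag{10}
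$$

*In addition:*

*(a) if $M\le2\theta\Lambda u$, then $\gamma\le Z^{1/4}G$ and $Z^9W\le\varepsilon G^2$;*

*(b) if $M>2\theta\Lambda u$, then $v\le2s$.*

*Proof.* If $M=0$, all states equal $Q^*$ by Lemma 2 and the claims are trivial. Otherwise, set

$$
\bar F=\sum_i\pi_iF_i=\sum_i\pi_ib_i(Q_i),\qquad\tilde V=\frac{\bar F}{\sum_i\pi_i\|F_i\|^{1-\alpha}}.
$$

Since $F_i=\|F_i\|^{1-\alpha}V_i$, the matrix $\tilde V$ is a convex combination of the $V_i$. So is $\dot{\bar Q}$, and therefore

$$
\|\dot{\bar Q}-\tilde V\|\le s,\qquad\|\tilde V\|\ge v-s.\tag{11}
$$

*Case (a).* Here $\gamma>0$. By (8) and (9),

$$
d\le3\theta^2\Lambda u\le Z^{-12}\gamma^{5/2},\qquad\text{so}\qquad\Lambda d\le\frac{\gamma}{2p}.
$$

Thus $\max_ig_i(\bar Q)\ge(1-\frac1{2p})\gamma$. Since $(1-\frac1{2p})^p\ge\frac12$ and $\min_i\pi_i\ge2/\theta$, we get $G^p\ge\gamma^p/\theta$. In particular, $\gamma\le Z^{1/4}G$.

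Also $M\le2Z^{-14}\gamma^{5/2}<1$, so

$$
Z^9W\le Z^9M\le2Z^{-5}\gamma^{5/2}\le2Z^{-4}G^2\le\varepsilon G^2.
$$

On the segment from $Q_i$ to $\bar Q$ we have $g_i\le(1+\frac1{2p})\gamma$. Hence (8) gives $\|\bar F-B\|\le2p\Lambda^2\eta\gamma^{p-2}d$, while Lemma 3 gives $\|B\|\ge\eta\gamma^p/(\theta\Lambda)$. Consequently,

$$
\frac{\|\bar F-B\|}{\|B\|}\le\frac{2p\theta\Lambda^3d}{\gamma^2}\le2Z^{-7}\sqrt\gamma\le Z^{-6}\sqrt G\le\frac12.
$$

It follows that $M\ge\|\bar F\|\ge\eta G^p/(2\Lambda)$, which proves the first part of (10).

The unit vectors along $\tilde V$ and $B$ differ by at most $2Z^{-6}\sqrt G$. Moreover,

$$
2\Lambda Z^{-6}\sqrt G\le2Z^{-4}\omega(G)\le\varepsilon k\omega(G).
$$

Lemma 3 and (11) now yield

$$
\dot G\le-(1-\varepsilon)k\omega(G)\|\tilde V\|+\Lambda s\le-(1-\varepsilon)k\omega(G)v+2\Lambda s,
$$

which proves the second part of (10).

*Case (b).* Now $\|\bar F\|\le\Lambda u<M/(2\theta)$, and the denominator of $\tilde V$ is at least $M^{1-\alpha}/\theta$. Thus $\|\tilde V\|\le v/2$, and (11) gives $v\le2s$.

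If $G=0$, then (10) is immediate. If $G>0$, its second part follows from

$$
\dot G\le\Lambda v\le-k\omega(G)v+2\Lambda v\le-k\omega(G)v+4\Lambda s.
$$

For its first part, (8) gives $G\le\gamma+\Lambda d\le\gamma+2\theta\Lambda M$. If $\gamma\ge G/2$, then $M\ge\Lambda u\ge\eta\gamma^p\ge\eta(G/2)^p$. Otherwise, $M\ge G/(4\theta\Lambda)\ge G^p/(4\theta\Lambda^p)$. Either bound implies $M^\alpha\ge\nu G^{\alpha p}$. ∎

The function $W$ dissipates at a rate proportional to $s^2$, which absorbs the error in (10). Define

$$
U=G^2+Z^9W,\qquad y=(1-\varepsilon)\sqrt U.
$$

**Lemma 6.** *If (9) holds and $0<y\le\bar g$, then $v\le1$ and*

$$
\dot y\le-(1-4\varepsilon)\,k\nu\,y^{\alpha p}\omega(y).\tag{12}
$$

*Proof.* First, $M^{1+\alpha}\le\theta W\le4\theta\Lambda^2Z^{-9}<1$. Hence $v\le1$ and $W\le M$. We also record that

$$
\varepsilon D\ge Z^{-3}G^{3/2}v.\tag{13}
$$

We have $\dot W=\sum_i\pi_i\langle V_i,\dot F_i\rangle$ and $\dot F_i=(\mathcal LV)_i+b_i'(Q_i)V_i$. Lemma 4, (8) and (9) give

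$$
\dot W\le-s^2/\theta+Z^{-13}\gamma^{3/2}v^2.
$$

In case (a) of Lemma 5, the last term is at most $Z^{-12}G^{3/2}v$. In case (b), it is at most $4Z^{-11}s^2\le s^2/(2\theta)$. By (13), in both cases

$$
Z^9\dot W\le-\frac{Z^9s^2}{2\theta}+\varepsilon D.
$$

By (10), $\sqrt G\le\sqrt\Lambda\,G^{\alpha p}\le Z^{3/2}v$. Young's inequality, $64\le Z^{3/2}$ and (13) therefore give

$$
8\Lambda Gs\le\frac{Z^9s^2}{4\theta}+\frac{64\theta\Lambda^2G^2}{Z^9}\le\frac{Z^9s^2}{4\theta}+\varepsilon D.
$$

Combining these estimates with (10), we obtain

$$
\dot U\le-2(1-2\varepsilon)D-\frac{Z^9s^2}{4\theta}.\tag{14}
$$

If $G\ge y$, then (10) and monotonicity of $\omega$ give $D\ge k\nu y^{1+\alpha p}\omega(y)$.

If $G<y$, then $Z^9W=U-G^2>\varepsilon U$. This excludes case (a), so $v\le2s$. It also gives $y^2\le U\le Z^{10}M$. Using $y\le\Lambda$, $\alpha p\le1/4$ and $\alpha\le1/16$, we find

$$
2y^{1+\alpha p}\omega(y)\le2\Lambda^3y^{4\alpha}\le2Z^{3+20\alpha}v^2\le8Z^{17/4}s^2\le\frac{Z^9s^2}{4\theta}.
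$$

Since $k\nu\le1$, in both situations (14) yields

$$
\dot U\le-2(1-2\varepsilon)k\nu y^{1+\alpha p}\omega(y).
$$

Now (12) follows from $\dot y=(1-\varepsilon)^2\dot U/(2y)$. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 1.

For (ii) and (iii), suppose that (9) holds on $[t_0,\infty)$ and that $y(t_0)<\bar g$. By Lemma 6, $y$ is nonincreasing on this interval and vanishes after an elapsed time of at most

$$
\frac1{(1-4\varepsilon)k\nu}\int_0^{y(t_0)}\frac{dx}{x^{\alpha p}\omega(x)}.\tag{15}
$$

The integral converges because $\omega(x)\ge\sqrt x/\Lambda$ and $\alpha p\le1/4$. Once $y=0$, all $F_i$ vanish, and Lemma 2 gives $Q_i=Q^*$ for all $i$.

*(ii)* Fix $\varepsilon=1/16$ and an admissible $Z$. For $t\ge T_r$, the inequalities $g_i(Q^*)\le0$ imply

$$
\gamma,G\le\Lambda r,\qquad M\le2Nr+\Lambda\eta(\Lambda r)^{p-1}.
$$

Since $p>7/2$, we can choose $r$, independently of the inputs, so that (9) and $y<\bar g$ hold for all $t\ge T_r$. Apply (15) with $t_0=T_r$.

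*(iii)* The parameters (6) satisfy (3), because $\theta\ge2$. They give $k=e^{-\varepsilon}$ and

$$
-\ln\nu=\alpha\big(16\ln Z+\ln\theta+p\ln(2\Lambda^2)\big)\le\alpha\big(17+\tfrac94p\big)\ln Z\le7\alpha p\ln Z=\varepsilon.
$$

Thus $\nu\ge e^{-\varepsilon}$, and the constant $Z$ in (6) is admissible. Condition (9) holds at all times because $\gamma\le\Lambda$.

At $t=0$ the states agree, so $M\le\Lambda u$. Lemma 5(a) gives $y(0)\le(1-\varepsilon)\sqrt{1+\varepsilon}\,\bar g<\bar g$. Hence (15) applies with $t_0=0$. The speed bound follows from Lemma 6 while $y>0$, and all velocities vanish when $y=0$.

It remains to bound the integral. For $x\ge Z^{-7}$ we have $x^{-\alpha p}\le e^\varepsilon$, so this range contributes at most $e^\varepsilon\ell$. The remaining range contributes at most

$$
\Lambda\int_0^{Z^{-7}}x^{-1/2-\alpha p}\,dx\le4\Lambda Z^{-7/2}e^\varepsilon\le Z^{-2}e^\varepsilon\le\varepsilon e^\varepsilon\ell.
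$$

The integral is therefore at most $e^{2\varepsilon}\ell$. As $(1-4\varepsilon)^{-1}\le e^{5\varepsilon}$, expression (15) is at most $e^{9\varepsilon}\ell$. Restoring $\kappa$ proves (iii).

*(iv)* The right side of (4) is continuous and grows sublinearly, so its solutions exist for all time. Since $\mathcal G$ is undirected and $\phi$ is odd, $\sum_iY_i=0$ at all times. For $t\ge T$, consider

$$
J(x,Y)=\frac12\sum_i\big(\|E_i\|^2+\min\{x_i,0\}^2\big)
$$

on the subspace $\sum_iY_i=0$. This function is convex and $C^1$. Its gradient on the subspace has components $\xi_i$ and $-(E_i-\frac1N\sum_jE_j)$. By connectivity, there is $c>0$ such that

$$
\dot J=-\sum_i|\xi_i|^{1+\alpha}-\sum_{\text{edges }\{i,j\}}\|E_i-E_j\|^{1+\alpha}\le-c\|\nabla J\|^{1+\alpha}.
$$

The zero set of $J$ is a polyhedron. It is nonempty: for optimal weights $\lambda^*$, take $x=N\lambda^*$ and $Y_i=x_i(A_i,1)-(Q^*,1)$.

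Hoffman's theorem [12] states that the distance to the solution set of a feasible linear system is at most a constant times the norm of the constraint violation. Thus the distance to $\{J=0\}$ is at most $h\sqrt J$ for some $h>0$. Convexity gives $J\le h\sqrt J\,\|\nabla J\|$, and hence

$$
\dot J\le-c\,h^{-1-\alpha}J^{(1+\alpha)/2}.
$$

So $J$ vanishes in finite time, after which $x$ is constant and nonnegative. Summing the equations $E_i=0$ gives $\sum_ix_i=N$ and $\sum_ix_iA_i=NQ^*$. ∎

## V. Analytical examples

We first verify Table I. Put $\Delta=\overline\sigma\sqrt n\ge\operatorname{diam}\mathcal K$.

*Log-volume.* For $f(Q)=\ln\det Q^{-1}$ we have $\nabla f=-Q^{-1}$. With $x=\operatorname{tr}(Q^{-1}R)$,

$$
\langle R,HR\rangle=\|Q^{-1/2}RQ^{-1/2}\|^2\ge\max\{\|R\|^2/\overline\sigma^2,\ x^2/n\}.
$$

A modulus is therefore $\omega(x)=2\sqrt x/\overline\sigma$ for $x\le n$ and $\omega(x)=(x+x^2/n)/\Delta$ for $x>n$. Integrating over $(0,\infty)$ gives $\ell\le(1+\ln2)\Delta$.

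*Trace of the covariance.* For $f(Q)=\operatorname{tr}Q^{-1}$ we have $\nabla f=-Q^{-2}$ and $\langle R,HR\rangle=2\|Q^{-1/2}RQ^{-1}\|^2$. Thus we can take $\mu=2/\overline\sigma^3$, and $\bar g\le n\overline\sigma/\underline\sigma^2$. The function $\omega(x)=\max\{2\sqrt{\mu x},x/\Delta\}$ is a modulus. Splitting the integral at $\mu\Delta^2$ gives

$$
\ell\le\Delta\Big(1+\Big[\ln\frac{\bar g}{\mu\Delta^2}\Big]_+\Big)\le\Delta\Big(1+2\ln\frac{\overline\sigma}{\underline\sigma}\Big).
$$

*Sharpness of the settling time.* Consider any protocol with $N\ge2$ in which $Q_1(0)$ is chosen without knowing the other inputs and $\|\dot Q_1\|\le\kappa$. Let $A_1=\underline\sigma I$. If the other inputs all equal $\underline\sigma I$, then $Q^*=\underline\sigma I$. If they all equal $\overline\sigma I$, then $Q^*=\overline\sigma I$. In one of these cases, the settling time is at least

$$
\frac{(\overline\sigma-\underline\sigma)\sqrt n}{2\kappa}.
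$$

For $\overline\sigma\ge2\underline\sigma$, the log-volume bound in Remark 2 is thus within a factor of $8$ of the best possible.

For the initial value in (iii), the factor $e^{9\varepsilon}$ cannot be replaced by a constant below one. Indeed, take $f(Q)=\frac12\|Q-\overline\sigma I\|^2$, $\omega(x)=2\sqrt x$ and all $A_i=\overline\sigma I$. Then $\ell=(\overline\sigma-\underline\sigma)\sqrt n$ is exactly the distance each agent must travel.

*Settling time of the weights.* Take the log-volume with $A_1=(1+\delta)I$ and $A_2=(1-\delta)I$, where $|\delta|\le1/2$. The optimal weights are $(1,0)$ for $\delta>0$ and $(0,1)$ for $\delta<0$. Hence no protocol whose weights at each time depend continuously on the inputs can make the time in (iv) uniform.

## VI. Conclusions

For smooth, strongly convex and monotone size measures, a continuous-time protocol with one matrix per agent computes the optimal covariance intersection ellipsoid exactly in finite time on any strongly connected digraph. Every intermediate ellipsoid is valid, and no gain threshold is needed. With tuned parameters and a common initial value, the settling time under a speed limit is bounded independently of the network. On undirected graphs, optimal weights are also obtained in finite time. The tuning rule (6) is conservative, and the effects of sampling, delay and noise remain to be quantified.
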